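# On the Sources for Which the Polarity Coincidence Correlation Matrix Is Asymptotically Positive Semi-Definite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-wise polarity coincidence correlation (PCC) gives a positive semi-definite (PSD) matrix for all data from three real or two complex sensors. We ask which sources keep the large-sample PCC matrix PSD, under every linear mixing, when one more sensor is added. For an almost surely nonzero source spanning at least three real or two complex dimensions, we prove that they are exactly those with elliptical directions, up to the sign changes that PCC cannot see. With white Gaussian sensor noise and unrestricted gains, the sign-symmetrized source must be Gaussian, and this holds already in two real dimensions or one complex dimension. No density or moments are assumed. In particular, three or more independent symmetric real sources have the property only if all of them are Gaussian.

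## I. Introduction and Preliminaries

The polarity coincidence correlator estimates a correlation from signs alone, by inverting the arcsine law [1]. Devlin et al. [2] noted that a matrix assembled from such estimates may be indefinite. Haddadi, Nayebi and Aref [3] found the exact threshold. The estimate is PSD for all data from $p\le3$ real or $p\le2$ complex sensors, and they constructed short sign sequences for which it fails beyond these numbers.

Later work bounds the estimation error for Gaussian data and repairs the estimate by projection [4], or describes which sign correlation matrices elliptical laws can attain [5], [6]. For elliptical sources, indefiniteness is a sampling effect, since the estimate converges to a true correlation matrix. However, the applications proposed in [3], communications and blind source separation, typically have non-elliptical sources. There the limit may be biased, and one would hope that it is at least PSD.

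In this letter, we determine the sources for which this is so for every array. Up to the threshold of [3], every source qualifies. Just one sensor beyond it, and except in the lowest source dimensions, positivity forces the model under which the arcsine law was derived. To our knowledge this converse is new.

The closest results we know are geometric. The probability that two sensors disagree in sign is a Crofton distance, of the kind Busemann used for Hilbert's fourth problem [7]. For a real noiseless source with a positive density, our first theorem is related to the four-point characterizations of spherical space [8] and to Beltrami's theorem [7]. We use a direct argument instead, which also covers singular laws, three complex sensors and noise.

For almost surely (a.s.) nonzero real random variables $u,v$, let

$$\rho(u,v)=\sin\Big(\frac\pi2E\{\operatorname{sgn}u\,\operatorname{sgn}v\}\Big)=\cos\big(\pi P(uv<0)\big).\tag{1}$$

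For complex variables, put $\operatorname{sgn}_c y=\operatorname{sgn}\Re y+j\operatorname{sgn}\Im y$ and $\omega=\frac12\operatorname{sgn}_c(y)\operatorname{sgn}_c^*(y')\in\{\pm1,\pm j\}$. As in [3], let

$$\rho_c(y,y')=\sin\Big(\frac\pi2\Re E\omega\Big)+j\sin\Big(\frac\pi2\Im E\omega\Big).\tag{2}$$

For a random vector $y$, let $R(y)$ be the matrix with entries (1) or (2). The PCC estimate $\hat R_N$ replaces the expectations by averages over $N$ iid snapshots, so $\hat R_N\to R(y)$ a.s. If $y$ is zero-mean Gaussian (circular in the complex case), then $R(y)$ is its correlation matrix [1], [3].

A *source* is a random vector $x$ in $\mathbb R^d$ or $\mathbb C^d$ with $P(x=0)=0$ that is not a.s. contained in a proper subspace (a complex subspace in the complex case). An *array* is a $p\times d$ matrix $A$ over the same field. We consider the models

$$y=Ax\quad\text{(noiseless)},\qquad y=Ax+n\quad\text{(noisy)},$$

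where $n$ is a standard Gaussian vector, circular in the complex case, independent of $x$. No bound is placed on the entries of $A$.

An array is *regular* if all outputs, or their real and imaginary parts, are a.s. nonzero. Every noisy array is regular, and so is almost every noiseless array, by Fubini's theorem. The source is **$p$-valid** if $R(y)$ is PSD for every regular array with $p$ rows. Put

$$p_0=4\ \text{(real case)},\qquad p_0=3\ \text{(complex case)}.$$

By [3], every source is $(p_0-1)$-valid.

Let $\gamma$ be uniform on $\{\pm1\}$ in the real case and on $\{\pm1,\pm j\}$ in the complex case, independent of everything else. Write $\tilde x=\gamma x$ and $\tilde y=\gamma y$. PCC cannot see this factor: $R(\tilde y)=R(y)$. In the complex case, averaging over $\gamma$ also gives

$$R(\Re\tilde y,\Im\tilde y)=\begin{bmatrix}\Re R(y)&-\Im R(y)\\ \Im R(y)&\Re R(y)\end{bmatrix},\tag{3}$$

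and this real matrix is PSD exactly when $R(y)$ is.

We say that $x$ has **elliptical directions** if $\tilde x/\|\tilde x\|$ is distributed as $g/\|g\|$ for some zero-mean nonsingular Gaussian vector $g$, circular in the complex case. This is the angular central Gaussian law [9]. For real $x$, it means that the line through $x$ has the same law as the line through $g$. The ratio of two linearly independent forms of $x$ is then Cauchy.

## II. Main Result

**Theorem 1 (noiseless model).** *Let the source be real with $d\ge3$, or complex with $d\ge2$. The following are equivalent:*

1. *$x$ is $p_0$-valid;*
2. *$x$ is $p$-valid for every $p$;*
3. *$x$ has elliptical directions.*

*In the remaining dimensions, every source is $p$-valid for every $p$.*

**Theorem 2 (noisy model).** *Let the source be real with $d\ge2$, or complex with $d\ge1$. The following are equivalent:*

1. *$x$ is $p_0$-valid;*
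2. *$x$ is $p$-valid for every $p$;*
3. *$\tilde x$ is Gaussian (circular in the complex case).*

We first show that sensors whose rows lie in one plane always give a matrix of rank at most two. Positivity then forces a linear identity on any further sensor, and we solve this identity. Throughout, $e(\theta)=(\cos\theta,\sin\theta)^T$, and $e'$ is its derivative.

### A. Sensors in One Plane

Let $(u,v)$ be real and a.s. nonzero. Write $(u,v)^T=m\,e'(\tau)$, with $\tau\in[0,\pi)$ and real $m\ne0$. Then

$$y_t:=u\cos t+v\sin t=m\sin(t-\tau).$$

Define $\Theta(t)=\pi P(\tau\le t)$ on $[0,\pi)$, and extend it by $\Theta(t+\pi)=\Theta(t)+\pi$. For $0\le s\le t<\pi$, we have $y_sy_t<0$ exactly when $s<\tau<t$. Since $y_{t+\pi}=-y_t$, it follows from (1) that

$$\rho(y_s,y_t)=e(\Theta(s))^Te(\Theta(t))\tag{4}$$

whenever $y_s$ and $y_t$ are a.s. nonzero.

Thus any number of linear forms in $(u,v)$ give a Gram matrix. Together with (3), this proves the last assertion of Theorem 1. Applied to the empirical law, it also shows that in those dimensions $\hat R_N$ is a.s. PSD for every $N$ and every regular noiseless array.

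### B. One Sensor Outside the Plane

**Lemma 1.** *Let $(u,v,w)$ be a real random vector that gives no mass to any plane through the origin. Fix $t_0\in(0,\pi)$ with $\rho(y_0,y_{t_0})=0$, and put $w_z=w+z_1u+z_2v$. If $R(y_0,y_{t_0},y_t,w_z)$ is PSD for all $t\in\mathbb R$ and $z\in\mathbb R^2$, then $(u,v,w)$ has elliptical directions.*

*Proof.* The angle $\tau$ has no atoms, so $\Theta$ is continuous and $\Theta(0)=0$. By (4), a suitable $t_0$ exists and satisfies $\Theta(t_0)=\pi/2$.

*Step 1: a linear identity.* Represent the PSD matrix as a Gram matrix of unit vectors. The vectors of $y_0$ and $y_{t_0}$ are orthonormal. By (4), the vector of $y_t$ lies in their span, with coordinates $e(\Theta(t))$. Hence

$$\rho(y_t,w_z)=c(z)^Te(\Theta(t)),\qquad c(z):=\big(\rho(y_0,w_z),\rho(y_{t_0},w_z)\big)^T,\tag{5}$$

and $\|c(z)\|\le1$.

Since no plane has mass, $\rho$ is continuous in the coefficients of nonzero linear forms. So $c$ is continuous, and $c(\lambda e(t))\to e(\Theta(t))$ uniformly in $t$ as $\lambda\to\infty$. The limit curve winds once around the origin, so $c$ has a zero. Therefore the open set $\Omega=\{z:\|c(z)\|<1\}$ is nonempty.

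*Step 2: the conditional law of $w$.* Dividing $(u,v,w)$ by $m$ changes neither the hypothesis nor the conclusion, so assume $m=1$. The variable $\vartheta=\Theta(\tau)$ is uniform on $[0,\pi]$. Also $\tau=q(\vartheta)$ a.s., where the generalized inverse $q$ of $\Theta$ is strictly increasing. Put

$$\nu_\theta=e'(q(\theta)),\qquad G_\theta(s)=2P(w+s\ge0\mid\vartheta=\theta)-1 .$$

Then $(u,v)^T=\nu_\vartheta$. The vectors $\nu_\theta$, $0<\theta<\pi$, are pairwise nonparallel. Each $G_\theta$ is nondecreasing, with limits $-1$ and $1$.

For $t\in[0,\pi]$, we have $\operatorname{sgn}y_t=\operatorname{sgn}(\Theta(t)-\vartheta)$ a.s. Hence (1) and (5) give, for all $\theta\in[0,\pi]$,

$$\arcsin\big(c(z)^Te(\theta)\big)=\frac12\Big(\int_0^\theta-\int_\theta^\pi\Big)G_\phi(z^T\nu_\phi)\,d\phi .$$

Let $z\in\Omega$. Differentiate in $\theta$ and use $(c^Te)^2+(c^Te')^2=\|c\|^2$. For almost every $\theta$, this gives

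$$G_\theta(z^T\nu_\theta)=h\big(f(z)^Te'(\theta)\big),\tag{6}$$

where

$$h(\ell)=\frac{\ell}{\sqrt{1+\ell^2}},\qquad f(z)=\frac{c(z)}{\sqrt{1-\|c(z)\|^2}} .$$

Choose a set $\Gamma\subset(0,\pi)$ of full measure on which (6) holds for a countable dense set of $z\in\Omega$. The left side of (6) is monotone in $z^T\nu_\theta$, and the right side is continuous in $z$. Approaching any $z$ from both sides, we obtain (6) for all $\theta\in\Gamma$ and all $z\in\Omega$.

*Step 3: $f$ is affine.* Take distinct $\theta_1,\theta_2,\theta_3\in\Gamma$. By (6), on any disc in $\Omega$,

$$f(z)^Te'(\theta_i)=H_i(z^T\nu_{\theta_i})$$

with continuous functions $H_i$. The vectors $e'(\theta_i)$ satisfy a linear relation with nonzero coefficients $\lambda_i$. Therefore

$$\sum_{i=1}^3\lambda_iH_i(z^T\nu_{\theta_i})=0 .$$

Differentiate, in the sense of distributions, once perpendicularly to $\nu_{\theta_2}$ and once perpendicularly to $\nu_{\theta_3}$. This gives $H_1''=0$, and likewise $H_2''=0$. So $f$ is affine on each component of $\Omega$.

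At a boundary point of a component we would have $\|c\|=1$, and so $\|f\|\to\infty$. This is impossible for an affine function. Hence $\Omega=\mathbb R^2$ and $f(z)=Bz+f_0$.

*Step 4: identification.* The left side of (6) depends on $z$ only through $z^T\nu_\theta$, and it increases from $-1$ to $1$. Consequently, for $\theta\in\Gamma$ there is $\kappa_\theta>0$ with

$$B^Te'(\theta)=\kappa_\theta\nu_\theta,\qquad G_\theta(s)=h\big(\kappa_\theta s+f_0^Te'(\theta)\big).$$

In particular, $B$ is invertible. Put $\eta=f_0^Te'(\vartheta)-\kappa_\vartheta w$. Then

$$P(\eta\le\ell\mid\vartheta)=\tfrac12\big(1+h(\ell)\big),$$

so $h(\eta)$ is uniform on $[-1,1]$ and independent of $\vartheta$.

The unit vector along $(e'(\vartheta),\eta)$ has height $h(\eta)$, and its azimuth is uniform on a half circle. By Archimedes' theorem, it is uniform on a hemisphere. Finally,

$$\kappa_\vartheta\,(u,v,w)=\big(B^Te'(\vartheta),\ f_0^Te'(\vartheta)-\eta\big)$$

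is a fixed invertible linear image of $(e'(\vartheta),\eta)$. So $(u,v,w)$ has elliptical directions. ∎

### C. Proof of Theorem 1

If $x$ has elliptical directions, then $R(Ax)=R(Ag)$, which is a correlation matrix. Thus 3 implies 2, and 2 clearly implies 1.

Assume 1. By Proposition 1 in Section III, $\tilde x$ gives no mass to any real hyperplane through the origin.

In the real case, let $u,v,w$ be any three linearly independent forms of $\tilde x$. The four variables in Lemma 1 are the outputs of a regular four-sensor array, so $(u,v,w)$ has elliptical directions. Since $d\ge3$, every pair of linearly independent forms has elliptical directions. Lemma 2 in the Appendix then shows that $x$ does too.

In the complex case, take $\mathbb C$-independent vectors $a,b$, and put

$$u+jv=a^T\tilde x,\qquad w=\Re(b^T\tilde x).$$

By (3), $\rho(u,v)=0$, so we may take $t_0=\pi/2$. Consider the three sensors with rows

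$$a,\qquad e^{-jt}a,\qquad b+(z_1-jz_2)a .\tag{7}$$

The first has real and imaginary parts $y_0$ and $y_{\pi/2}$. The other two have real parts $y_t$ and $w_z$. So the matrix in Lemma 1 is a principal submatrix of (3), and the lemma applies.

Since $d\ge2$, any two real linear forms of $\tilde x$ lie in the span of such a triple $(u,v,w)$. By Lemma 2, $\tilde x\in\mathbb R^{2d}$ has the directions of a real Gaussian vector $g$, whose covariance form is given by (9).

It remains to see that $g$ is circular. The pairs $(u,v)$ and $(-v,u)$ have the same law, so $E\log|v/u|=0$. By (9), the covariance of $g$ is therefore invariant under multiplication by $j$, which is circularity. ∎

### D. Proof of Theorem 2

The vector $\gamma n$ is standard Gaussian and independent of $\tilde x$. If 3 holds, then $\tilde y=A\tilde x+\gamma n$ is Gaussian, and 2 follows. Again 2 implies 1.

Assume 1. By Proposition 1, $\tilde x$ gives no mass to any real hyperplane through the origin. If a nonzero row of $A$ is multiplied by $\lambda\to\infty$, the noise of that sensor drops out of $R(y)$. The limit matrix is still PSD.

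In the real case, let $u,v$ be linearly independent forms of $\tilde x$, and let $w=\gamma n_4$. Take three sensors of growing gain for $y_0,y_{t_0},y_t$, and a fourth with output $z_1u+z_2v+w$.

In the complex case, let $u+jv=a^T\tilde x$ with $a\ne0$, and let $w=\Re(\gamma n_3)$. Use the rows $\lambda a$, $\lambda e^{-jt}a$ and $(z_1-jz_2)a$, as in (7).

In both cases, $w$ is Gaussian and independent of $(u,v)$, and Lemma 1 applies. So $u/w$ is Cauchy, and by symmetry it is centered. Thus $u/w$ has the law of $g/w$ for a zero-mean Gaussian variable $g$ independent of $w$.

The characteristic function of $\log|w|$ has modulus $|\Gamma((1+js)/2)|/\sqrt\pi$, where $\Gamma$ is now Euler's function, so it has no zeros. Cancelling it shows that $\log|u|$ and $\log|g|$ have the same law. Since $u$ is symmetric, it is Gaussian.

As $u$ was an arbitrary nonzero real form, $\tilde x$ is Gaussian. In the complex case its law is invariant under multiplication by $j$, so it is circular. ∎

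## III. Counterexamples

We begin with a source that has a density. Let $x_1,x_2,x_3$ be independent with the Laplace density $\frac12e^{-|t|}$. Take the noiseless array with rows

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$

The sum $x_2+x_3$ has density $\frac14(1+|t|)e^{-|t|}$. Any two outputs therefore agree in sign with probability

$$P(|x_1|>|x_2+x_3|)=\frac12\int_0^\infty(1+t)e^{-2t}\,dt=\frac38 .$$

All off-diagonal entries of $R(y)$ equal $-\cos(3\pi/8)$, so it has the eigenvalue $1-3\cos(3\pi/8)\approx-0.148$.

The remaining counterexamples supply the step used in Section II. They show that singular sources reproduce the sign sequences of [3], or close relatives of them.

**Proposition 1.** *In the dimensions of the equivalence in Theorem 1 or Theorem 2, suppose that $\tilde x$ lies in a real hyperplane through the origin with positive probability. Then $x$ is not $p_0$-valid in the corresponding model.*

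Each construction below gives an indefinite limit of matrices $R(y)$, which suffices because the PSD cone is closed. We let $\lambda\to\infty$ first, where it occurs. We then let $\epsilon\downarrow0$, avoiding the countably many values at which a real or imaginary part of an $\epsilon$-dependent signal vanishes with positive probability.

### A. Real Sources

*Noiseless model.* Let $L$ be a subspace of least dimension with $P(x\in L)>0$. Then $1\le\dim L<d$ and $P(x\in L)<1$. For almost every $a\in L^\perp$, we have $a^Tx\ne0$ a.s. outside $L$. For almost every $b\in\mathbb R^d$, we have $b^Tx\neq0$ a.s. Choose such vectors $a,a',b,b'$, and use the rows

$$a+\epsilon b,\quad a-\epsilon b,\quad a'+\epsilon b',\quad a'-\epsilon b'.$$

Up to a common sign, the limiting sign pattern is

- $(+,+,s,s)$ outside $L$, where $s=\operatorname{sgn}(a^Tx\;a'^Tx)$;
- $(+,-,s',-s')$ on $L$, where $s'=\operatorname{sgn}(b^Tx\;b'^Tx)$.

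If $\dim L\ge2$, the law on $L$ is not carried by a line. Take $a'=a$, and choose $b,b'$ so that $s'$ takes both values with positive probability. (Two nonparallel points of the support give an open set of such choices.) If $\dim L=1$, then $x$ modulo $L$ is not carried by a line, because $d\ge3$. Take $b'=b$, and choose $a,a'$ so that $s$ takes both values.

In either case, exactly three of the patterns

$$++++,\qquad ++--,\qquad +-+-,\qquad +--+$$

occur, with positive probabilities $\alpha_1,\alpha_2,\alpha_3$. Reverse some sensors so that the missing pattern is $++++$. Each pair of sensors then agrees in exactly one of the remaining patterns, and every row of the limit matrix sums to

$$1-\sum_{i=1}^3\cos\pi\alpha_i=-4\prod_{i=1}^3\sin\frac{\pi\alpha_i}2<0 .\tag{8}$$

This is a negative eigenvalue. The real example of [3] is the case $(\frac12,\frac14,\frac14)$.

*Noisy model.* Let $\alpha=P(a^Tx=0)\in(0,1)$, and take $b$ with $b^Tx\ne0$ a.s. Use the rows $\lambda a$, $\lambda a$ and $\lambda(a\pm\epsilon b)$.

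In the limit, all four signs agree when $a^Tx\neq0$. Otherwise, the first two are independent fair signs and the last two are opposite. With $r=\cos(\pi\alpha/2)$, the $(3,4)$ entry is $2r^2-1$, and the other entries above the diagonal equal $r$. The quadratic form at $(r,r,-1,-1)$ is $-2r^2(1-r)<0$.

### B. Complex Sources

Write $\omega_{ik}$ for the variable $\omega$ of sensors $i$ and $k$. By (2), if $\omega$ is confined to two adjacent fourth roots of unity, then $|\rho_c|=1$. If it takes two opposite values with positive probability, then $|\Re E\omega|+|\Im E\omega|<1$, and so $|\rho_c|<1$.

In a PSD matrix with unit diagonal, $|R_{21}|=|R_{31}|=1$ forces $|R_{23}|=1$. It is therefore enough to confine each of $\omega_{21}$ and $\omega_{31}$ to adjacent values while $\omega_{23}$ takes opposite values.

*Case 1: $P(a^Tx=0)>0$ for some $a\ne0$.* This probability is less than one. Rotate $a$ by a generic phase, so that $a^Tx$ a.s. avoids the axes when it is nonzero. Take $b$ such that $b^Tx$ a.s. avoids the axes. Use the rows

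$$a+\epsilon b,\qquad a+j\epsilon b,\qquad a-j\epsilon b,$$

multiplied by $\lambda$ in the noisy model. In the limit, $(\omega_{21},\omega_{31},\omega_{23})$ equals $(1,1,1)$ when $a^Tx\ne0$, and $(j,-j,-1)$ otherwise, as required.

*Case 2: there is no such $a$.* By hypothesis, the event $F=\{a^Tx\in\mathbb R\cup j\mathbb R\}$ has positive probability for some $a\ne0$.

In the noiseless model, take $b_0\notin\mathbb Ca$. The ratio $b_0^Tx/a^Tx$ has no atoms, since Case 1 fails. Its conditional law on $F$ is thus split into two parts of positive mass by some line of zero mass. Hence there is $b\in\mathbb Cb_0+\mathbb Ca$ such that, on $F$, the variable $\Im(b^Tx/a^Tx)$ is a.s. nonzero and takes both signs. Use the rows

$$(1+j\epsilon)a,\qquad a+\epsilon b,\qquad a-\epsilon b .$$

Outside $F$, the three complex signs agree in the limit. On $F$, each output lies in one of the two quadrants adjoining the half-axis of $a^Tx$. The first output is in the counterclockwise quadrant. The other two are in different quadrants, and both orders occur. So $\omega_{21},\omega_{31}\in\{1,-j\}$, while $\omega_{23}$ takes both values $\pm j$.

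In the noisy model, use the rows $\lambda(1+j\epsilon)a$, $\lambda a$, $\lambda a$. On $F$, the noise chooses the quadrants of the last two outputs independently, with the same result. This proves Proposition 1. ∎

The assumption $P(x=0)=0$ cannot be dropped from Theorem 2. Let a real Gaussian source be switched on independently with probability $\alpha\in(0,1)$. The off-diagonal entries of $R(y)$ become $\sin(\alpha\arcsin r_{ik})$, where $(r_{ik})$ is a correlation matrix. Such a matrix is always PSD [6, Prop. 3].

## IV. Applications of the Results

### A. Long Records and Large Arrays

Suppose that a source fails condition 3 of the relevant theorem. By dominated convergence, $R(y)$ is continuous at each regular array. So it is indefinite on a set of $p_0$-row arrays of positive Lebesgue measure.

If the rows of $A$ are drawn independently from an everywhere positive density, each disjoint group of $p_0$ rows falls in this set with some probability $\beta>0$. Then $R(y)$ is PSD with probability at most $(1-\beta)^{\lfloor p/p_0\rfloor}$.

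A longer record does not help. If $R(y)$ has an eigenvalue $-\delta<0$, Hoeffding's inequality applied to the entries gives

$$P(\hat R_N\text{ is PSD})\le2p^2\exp\Big(-\frac{N\delta^2}{\pi^2p^2}\Big).$$

### B. Blind Source Separation

**Corollary 1.** *A real source with $d\ge3$ independent symmetric components is 4-valid in the noiseless model if and only if every component is Gaussian.*

*Proof.* Sufficiency is clear. Conversely, by Theorem 1, $x$ has the directions of a Gaussian vector $g$. Each ratio $x_i/x_k$ is symmetric, so the components of $g$ are uncorrelated, hence independent.

We use Kotlarski's lemma [10]: for independent $\xi_1,\xi_2,\xi_3$, the joint law of $(\xi_1-\xi_3,\xi_2-\xi_3)$ determines the three laws up to a common shift, provided its characteristic function has no zeros. The differences of the $\log|x_i|$ have the same joint law as those of the $\log|g_i|$, and the proviso holds as in Section II-D. Applying the lemma to any three components shows that $|x_i|$ is distributed as a multiple of $|g_i|$. By symmetry, $x_i$ is Gaussian. ∎

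Independent component analysis can identify the mixing only when at most one component is Gaussian [11]. So whenever it can separate three or more symmetric real sources, some four-sensor mixture of them has an indefinite PCC limit.

The sine-transformed population Kendall matrix of $Ax$ is $R(A(x-x'))$, where $x'$ is an independent copy of $x$. Corollary 1 and Cramér's decomposition theorem therefore give a version without symmetry. For $d\ge3$ independent continuous components, this matrix is PSD for all arrays of four nonzero rows only if every component is Gaussian.

### C. Communication Arrays

A constant-modulus signal or a finite constellation is never Gaussian after symmetrization. By Theorem 2, one such complex source in Gaussian noise (with zero not in the constellation) makes the PCC limit indefinite for some three-antenna channel. Without noise, a single source never does.

For a QPSK source on $\{\pm1,\pm j\}$, Case 2 of Section III-B gives the limiting entries $R_{21}=R_{31}=e^{-j\pi/4}$ and $R_{23}=1/\sqrt2$. The smallest eigenvalue is about $-0.104$.

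The proof of Theorem 2 uses arbitrarily large gains. We have not determined the valid sources under a fixed bound on the signal-to-noise ratio, nor for a single real source in noise.

## Appendix: From Pairs to Vectors

**Lemma 2.** *Let $x\in\mathbb R^k$, $k\ge2$. If $(a^Tx,b^Tx)$ has elliptical directions for all linearly independent $a,b$, then so does $x$. For any fixed $a_0\ne0$, the Gaussian vector can be taken with*

$$\operatorname{Var}(a^Tg)=Q(a):=\exp\Big(2E\log\Big|\frac{a^Tx}{a_0^Tx}\Big|\Big),\qquad a\neq0.\tag{9}$$

The function $\sqrt Q$ is the logarithmic norm studied in [12].

*Proof.* The ratio in (9) is Cauchy or a nonzero constant, so the expectation is finite. Set $Q(0)=0$.

Fix a plane of coefficient vectors, and take the Gaussian pair that the hypothesis provides for it. For nonzero $a,b$ in this plane,

$$\frac{Q(a)}{Q(b)}=\exp\Big(2E\log\Big|\frac{a^Tx}{b^Tx}\Big|\Big).$$

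The right side can be computed from the Gaussian pair, and it equals the ratio of the corresponding variances. So $Q$ is a positive definite quadratic form on every plane. Hence $\sqrt Q$ is a norm satisfying the parallelogram law. By the Jordan–von Neumann theorem [13], $Q$ is a quadratic form on $\mathbb R^k$.

Let $g$ be zero-mean Gaussian with covariance form $Q$. On each plane, $g$ reproduces the Gaussian pair of that plane up to scale. Thus $a^Tx/a_0^Tx$ and $a^Tg/a_0^Tg$ have the same law for every $a$. By the Cramér–Wold theorem, $x/(a_0^Tx)$ and $g/(a_0^Tg)$ have the same law, and so do the lines through $x$ and $g$. ∎
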